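# Asymptotically Tight Ratios for Multilevel Greedy Accumulation in Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the worst-case expected approximation ratio of merging greedy solutions up a tree. The setting is that of the GreedyML algorithm of Gopal, Ferdous, Maji, and Pothen: the objective is monotone submodular, and the data is placed uniformly at random on the $m$ leaves of a complete $b$-ary tree. They proved a guarantee of order $b/m$ for cardinality and matroid constraints, and asked whether it can be improved.

For GreedyML itself this order cannot be improved, even for coverage under a cardinality constraint. Suppose instead that each node forwards its new greedy solution, and that the best solution seen is returned. Then the ratio under a cardinality constraint $k$ rises to $\Omega(\sqrt{b/m})$, and this is tight for every $k\ge 9(m/b)\ln m$. Under matroid constraints the ratio remains $\Theta(b/m)$. Both limits hold for every rule whose choices are within a constant factor of the greedy choice, and the first holds for every fixed message size of at least $k$. In particular, the constant guarantee of RandGreedi does not survive a second accumulation step.

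For cardinality constraints, the polynomial loss comes from greedy selection and not from the tree. A threshold rule that sends at most $k$ elements per message has ratio $\Omega(1/\log_b m)$.

## 1 Introduction

We study how much quality is lost when greedy solutions of a monotone submodular maximization problem are merged in several levels. With one level the loss is small. The RandGreedi algorithm [2] splits the data at random, runs Greedy on each part, and runs Greedy again on the union of the results. If Greedy is $\alpha$-approximate, then RandGreedi is $\alpha/2$-approximate for any number of machines. However, one machine must hold all the partial solutions.

The GreedyML algorithm of Gopal et al. [1] removes this bottleneck by merging $b$ solutions at a time, in a tree with $m$ leaves. Its guarantee is $\alpha b/(m+b)$, and the proof uses only the first accumulation level. The quality observed in experiments hardly depends on the tree, so one might expect the higher levels to yield a far better bound. Gopal et al. leave this question open.

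We answer it for complete trees with $m=b^L$ leaves. Besides GreedyML we analyze plain greedy merging, which we call ForwardML. Here a node always sends its new greedy solution, even when an earlier solution was better. The table gives expected ratios in the worst case over all instances and solution sizes $k$.

| Algorithm | Cardinality constraint | Matroid constraint |
|---|---|---|
| GreedyML, known guarantee [1] | $\Omega(b/m)$ | $\Omega(b/m)$ |
| GreedyML (Theorem 7) | $\Theta(b/m)$ | $\Theta(b/m)$ |
| ForwardML (Theorems 5 and 11) | $\Theta(\sqrt{b/m})$ | $\Theta(b/m)$ |
| Forwarding with any constant-factor greedy rule (Theorem 11) | $O(\sqrt{b/m})$ | $O(b/m)$ |

Under a cardinality constraint, ForwardML thus improves the guarantee quadratically while still sending one feasible solution per message. It also has ratio $\Omega(1/(L+\sqrt k))$. On the other hand, with just two accumulation levels its worst-case ratio is already $\Theta(m^{-1/4})$ for cardinality constraints and $\Theta(m^{-1/2})$ for matroids.

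The hard instances for the last two rows are weighted coverage functions, and they do not rely on ties. They remain hard if the nodes choose among near-greedy elements with full knowledge of the input, and if the root solves its problem exactly.

Finally, we show that the tree is not the cause of the polynomial loss. Under a cardinality constraint, an algorithm that scans elements in one fixed order has ratio at least $1/(2L+24)$, with at most $k$ elements per message (Theorem 6).

## 2 Background and Related Work

**Submodular functions.** Let $f:2^V\to\mathbb R_{\ge0}$, and write $f(A\mid S)=f(A\cup S)-f(S)$. We call $f(e\mid S)$ the *gain* of the element $e$. Throughout, $f(\emptyset)=0$ and $f$ is monotone and submodular, which means that gains are nonnegative and do not increase as $S$ grows. In a *weighted coverage function*, each element covers a set of weighted items, and $f(S)$ is the total weight covered.

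The feasible sets are either the sets of size at most $k$ or the independent sets of a matroid. We write $\mathrm{opt}(X)$ for the largest value of a feasible subset of $X$, and $\mathrm{OPT}=\mathrm{opt}(V)$.

**Greedy rules.** Greedy starts from the empty set and repeatedly adds a feasible element of largest gain, breaking ties by a fixed order on $V$. It stops when no feasible element has positive gain. Its ratio $\alpha$ is $1-1/\mathrm e$ for cardinality constraints and $1/2$ for matroids [12].

For $\beta\ge1$, a *$\beta$-greedy run* has the same stopping rule, but it may add any feasible element whose gain is at least $1/\beta$ times the largest feasible gain.

**Order weights.** Given an ordering of a set $O$, let $w(o)$ be the gain of $o$ with respect to its predecessors, and let $w(A)=\sum_{o\in A}w(o)$. Then $w(O)=f(O)$, and submodularity gives $w(A)\le f(A)$ for all $A\subseteq O$.

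### 2.1 Related Work

**One accumulation step.** Mirzasoleiman et al. [4] introduced GreeDi, which merges greedy solutions once, and noted that it can be run with more rounds. On an arbitrary partition its ratio is $\Theta(1/\sqrt{\min(k,m)})$ [2, 5]. A random partition gives a constant ratio [2, 3].

We borrow three ideas from these works. An element rejected by a leaf has no effect on that leaf. A discarded element is nearly covered by a short prefix of the greedy solution. An optimal set can be hidden behind many sets that each carry a small piece of it. The last two ideas were used for adversarial partitions, and our task is to make them work for a random one.

**Several accumulation steps.** We use the following result of Gopal et al. [1, Theorem 4 and its proof]. For a hereditary constraint on which Greedy is $\alpha$-approximate, the better of the greedy solutions at a level-one node and at its first child has expected value at least
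$$\frac{\alpha b}{m+b}\,\mathrm{OPT}.\tag{1}$$
This bound applies to both GreedyML and ForwardML.

The closest other work is by Lucic et al. [6]. They redistribute all surviving elements at random before every round, and obtain ratio $\alpha/r$ with $r$ rounds. Their algorithm is essentially ForwardML with this extra step. Our results show that omitting the step changes the loss from at most linear in the depth to exponential.

**Other work.** The multi-round algorithms of [7, 8] achieve constant ratios by sending intermediate solutions back to all machines, which an accumulation tree does not do. McMeel and Yoshida [9] showed that one element can change a large part of a greedy solution. Our hard instances exploit this kind of sensitivity.

## 3 Description of the Algorithms

**Accumulation tree.** The tree is complete and $b$-ary, with $m=b^L$ leaves, where $b\ge2$ and $L\ge1$. The leaves form level $0$, and level $\ell$ has $M_\ell=m/b^\ell$ nodes.

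**Randomness.** Each element is placed on a uniformly random leaf, independently of the other elements. Let $V_v$ be the set of elements placed below node $v$.

**Recurrence relations.** The input $I_v$ of a leaf is $V_v$. The input of an internal node is the union of the sets sent by its children. Every node computes $G_v=\mathrm{Greedy}(I_v)$.

- In **GreedyML** [1], a leaf sends $G_v$. An internal node sends the better of $G_v$ and the set sent by its first child. The set chosen by the root is returned.
- In **ForwardML**, every node sends $G_v$, and the best of all the sets $G_v$ is returned. To find it, each message also carries the best value seen so far and the machine that holds the corresponding set.

**A rule with a fixed order.** Let $\tau$ be an integer power of two. A *$\tau$-scan* reads a set in the fixed order on $V$. It keeps each element whose gain, with respect to those already kept, is at least $\tau$. Let $T_v^\tau$ be the $\tau$-scan of $V_v$ at a leaf, and of the union of the children's lists $T_c^\tau$ at an internal node.

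In **ScanML**, node $v$ maintains a record $z_v$ as follows.

1. Let $z$ be the largest record of a child. At a leaf, let $z$ be the best singleton value, or $0$ if the leaf is empty.
2. Compute $T_v^\tau$ for all $\tau\ge2z/k$. No gain exceeds $z$, so only $O(\log 2k)$ of these lists are nonempty.
3. Evaluate $f$ on the first $k$ elements of each list, or on the whole list if it is shorter. Let $z_v$ be the largest of these values and $z$.
4. Send $z_v$ and the lists with $\tau\ge2z_v/k$.

The set attaining the root's record is returned. The thresholds and their pruning come from the streaming algorithms of [10, 11].

## 4 Analysis of the Algorithms

In this section the constraint is $|S|\le k$, the set $O$ is optimal, and $\mathrm{OPT}>0$.

### 4.1 Forwarding greedy solutions

Theorem 5 rests on four lemmas, which are proved in Appendix A. The first collects standard facts.

**Lemma 1.** *Let $G=\mathrm{Greedy}(I)$.*

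*(a) If $e\in I$, or if $e\notin\mathrm{Greedy}(I\cup\{e\})$, then $f(e\mid G)\le f(G)/k$. Hence $\mathrm{opt}(I)\le2f(G)$.*

*(b) If $f(G)\le\lambda<k\tau$, then there is $H\subseteq G$ with $|H|\le\lambda/\tau$ and $f(e\mid H)<\tau$ for all $e\in I$.*

For ForwardML, define
$$Z=\max_v f(G_v),\qquad W=\mathbb E[Z],\qquad r=\mathrm{OPT}/W,\qquad \lambda=4W.$$
Call a node $v$ *light* if $f(G_v)\le\lambda$, and *heavy* otherwise. By Markov's inequality, a heavy node exists with probability at most $1/4$. Let $D_v=(O\cap I_v)\setminus G_v$ be the set of optimal elements *dropped* at $v$. Let $\omega_\ell=\mathbb E[\mathrm{opt}(V_v)]$ for a node $v$ at level $\ell$.

Order $O$ by leaf from left to right, and by the fixed order within a leaf. Let $w$ be the resulting random order weights.

For a given level $\ell$, list its nodes from left to right as $v_1,\dots,v_{M_\ell}$. Put $O_j=O\cap V_{v_j}$ and $O_{\le j}=O_1\cup\dots\cup O_j$. For $o\in O_j$, define
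$$w_\ell(o)=f(o\mid O_{\le j}\setminus\{o\}).$$
Then $0\le w_\ell(o)\le w(o)$. These smaller weights discount the overlap between optimal elements in the same subtree. The next lemma bounds the cost of the discount.

**Lemma 2.** $\mathbb E[w(O)-w_\ell(O)]\le\omega_\ell$.

At the leaves, the loss is a constant multiple of $W$.

**Lemma 3.** $\mathbb E\big[\sum_{v\text{ a leaf}}w(D_v)\big]\le4W$.

At an internal node the argument of [2] fails, because an element may have changed the node's input before being dropped. We use a different fact: the elements that displace it must be present in the raw data of the subtree. The raw data outside $O$ is independent of the placement of $O$, so one copy of it can be reused in all subtrees of a level.

**Lemma 4.** *If $\lambda<k\tau$, then, with both sums taken over nodes at level $\ell$,*
$$\mathbb E\Big[\sum_{v\text{ light}}w(D_v)\Big]\le\tau\,\mathbb E\Big[\sum_v|D_v|\Big]+\Big(2+\frac{M_\ell\lambda}{k\tau}\Big)\omega_\ell .$$

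**Theorem 5.** *For every monotone submodular $f$ and every cardinality constraint $k$, ForwardML returns a set of expected value at least*
$$\max\Big\{\frac1{500}\sqrt{\frac bm},\ \frac1{16(L+\sqrt k)}\Big\}\cdot\mathrm{OPT}.$$

**Proof.** *The first bound.* We prove $r\le500\sqrt{M_1}$ for all instances, by induction on $L$. Suppose that $r>500\sqrt{M_1}$. Set $\tau=\mathrm{OPT}/(4k)$, so that $\lambda/(k\tau)=16/r<1$. Let $q\ge1$ be the smallest positive level with $M_q\le28^2$.

Every optimal element either reaches the input of a level-$q$ node or is dropped below level $q$. By Lemma 1(a), those of the first kind have weight at most $2M_qZ$. Those dropped at heavy nodes have expected weight at most $\mathrm{OPT}/4$. Also $\tau\sum_v|D_v|\le\mathrm{OPT}/4$, where the sum is over the whole tree. Applying Lemmas 3 and 4 and dividing by $W$ gives
$$\frac r2\le2M_q+4+\sum_{\ell=1}^{q-1}\Big(2+\frac{16M_\ell}{r}\Big)\frac{\omega_\ell}{W}.\tag{2}$$
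The sum is empty when $L=1$.

Conditioned on $V_v$, the subtree of $v$ runs ForwardML on a uniformly random placement of $V_v$, and its best solution has value at most $Z$. For $1\le\ell<q$, the induction hypothesis therefore gives
$$\omega_\ell\le500\,b^{(\ell-1)/2}\,W=500\sqrt{M_1/M_\ell}\;W.$$

We have $M_q\le28\sqrt{M_1}$. Since $1/(1-2^{-1/2})<3.5$, summing geometric series gives
$$\sum_{\ell=1}^{q-1}M_\ell^{-1/2}\le\frac18,\qquad\sum_{\ell=1}^{q-1}M_\ell^{1/2}\le3.5\sqrt{M_1}.$$
Substituting into (2), and using $500\sqrt{M_1}/r<1$, we obtain
$$r/2\le(56+4+125+56)\sqrt{M_1}.$$
Hence $r\le482\sqrt{M_1}$, a contradiction.

*The second bound.* We may assume $r>32$. Set $\tau=\mathrm{OPT}/(8k)$, so that $\lambda<k\tau$. Now let $w$ be the weights of a fixed ordering of $O$. Let $u_0,\dots,u_{L-1}=u$ be the path from the first leaf to a child of the root.

For each $o\in O\setminus V_u$ separately, rerun the subtree of $u$ with $o$ added to the leaf $u_0$. Put $o$ in a set $D$ if it is dropped at a node that is light in this rerun. Let $p_o$ be the probability that $o$ is dropped at a light non-root node in the actual run. By symmetry among the leaves,
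$$\Pr[o\in D]=(1-1/b)\,p_o\ge p_o/2.$$

For $o\in D$, Lemma 1(b) gives a set $H_o$, not containing $o$, with $|H_o|\le\lambda/\tau$ and $f(o\mid H_o)<\tau$. Its elements come from $V_{u_0}$ or from messages of nodes off the path, and the rerun does not change those messages. So $X=\bigcup_{o\in D}H_o$ is contained in the union of the actual inputs $I_{u_0},\dots,I_{u_{L-1}}$. Applying Lemma 1(a) at these nodes gives
$$f(X)\le LZ+|X|Z/k\le(L+\lambda/\tau)Z.$$
Therefore $w(D)\le f(D)\le k\tau+(L+32k/r)Z$.

We add up the weight that reaches the root, the weight dropped at heavy nodes, and the weight dropped at light non-root nodes:
$$\mathrm{OPT}\le2W+\frac{\mathrm{OPT}}4+2\Big(\frac{\mathrm{OPT}}8+\Big(L+\frac{32k}r\Big)W\Big).$$
Thus $r\le8L+128k/r$, which implies $r\le8L+12\sqrt k$. ∎

### 4.2 Scanning in a fixed order

In ScanML, an element cannot influence the sets against which it is tested. This allows the level-by-level accounting of [6] without any redistribution.

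**Theorem 6.** *For every monotone submodular $f$ and every cardinality constraint $k$, each message of ScanML contains at most $k$ elements, and the returned set has expected value at least $\mathrm{OPT}/(2L+24)$.*

**Proof.** The first $i$ elements of $T_v^\tau$ have value at least $i\tau$. A list with $\tau\ge2z_v/k$ has fewer than $k$ elements, since otherwise $z_v\ge k\tau\ge2z_v$ and $z_v>0$. So it has value at most $z_v$ and size at most $z_v/\tau$. Summed over the powers of two $\tau\ge 2z_v/k$, these sizes total at most $k$.

Let $Z$ be the root's record, and fix the power of two $\tau$ with $\mathrm{OPT}/4<k\tau\le\mathrm{OPT}/2$. The lists $T_v^\tau$ are defined whether or not the algorithm computes them. Let $u_0,\dots,u_L$ be the path from the first leaf to the root, and put $A=O\cap T_{u_L}^\tau$. Let $R$ consist of those $o\in O$ that, for some $i$, have gain below $\tau$ with respect to the elements of $T_{u_i}^\tau$ preceding $o$.

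The event $o\in R$ depends only on the placement of the elements preceding $o$. If $o$ is placed at $u_0$, then $o\in A$ exactly when $o\notin R$. By symmetry among the leaves, $\Pr[o\in A]+\Pr[o\in R]=1$. With fixed order weights $w$, it follows that
$$\mathbb E[w(A)+w(R)]=\mathrm{OPT}.$$

If $Z\le k\tau/2$, then every list $T_v^\tau$ has value at most $Z$. In this case $w(A)\le Z$ and $w(R)\le f(R)\le(L+1)Z+k\tau$. Otherwise $Z>\mathrm{OPT}/8$, and $w(A)+w(R)\le2\,\mathrm{OPT}\le\mathrm{OPT}/2+12Z$. In both cases
$$w(A)+w(R)\le\mathrm{OPT}/2+(L+12)Z.$$
Taking expectations completes the proof. ∎

## 5 Worst-Case Instances

We build coverage functions from *pools*. A pool is a finite probability space whose points are items, scaled to a given total weight. If several elements cover independent events of probabilities $p_1,p_2,\dots$, then together they leave a fraction $\prod_i(1-p_i)$ of the pool uncovered.

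### 5.1 The GreedyML algorithm

More input can make Greedy worse. GreedyML then falls back on its first child and discards everything received from the others. We make this happen at every internal node.

**Theorem 7.** *For all $b\ge2$ and $L\ge1$, there are a weighted coverage function and a cardinality constraint on which GreedyML has expected value at most $102\,(b/m)\,\mathrm{OPT}$.*

**Proof.** We may assume $m/b>100$. Let $k$ be a large multiple of $200$, and put $\kappa=k/100$ and $J=kb/m$. Take $k$ pools of weight $J/k$ each, and the following elements:

- $\kappa$ *targets*, each covering a private item of weight $1$;
- for each pool, $\lceil2m\ln k\rceil$ identical *blocks* that cover that pool completely;
- $0.095\,km$ *tags*, each covering an independent fraction $2/k$ of every pool.

A set with $a$ targets, $z$ tags, and blocks of $y$ distinct pools has value
$$a+J\big(1-(1-2/k)^z(1-y/k)\big).$$
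Since $2J/k<1$, Greedy takes targets first, then tags, and then blocks of distinct pools.

For large $k$, the following holds with probability at least $1-b/m$. Every leaf receives between $0.09k$ and $0.1k$ tags, at most $2\kappa/m$ targets, and a block of every pool. Assume this event.

A leaf's solution contains all its tags and has $1-y/k=(a+z)/k\le0.11$. Its value is therefore at least $J(1-0.11\,\mathrm e^{-0.18})>0.908J$.

Now run Greedy on the union of $b$ distinct leaf solutions. It selects $a\le2b\kappa/m=0.02J$ targets and $z=xk$ tags, where $0.18\le x\le1$. Moreover $1-y/k\ge x$ and $(1-2/k)^z\ge\mathrm e^{-2.1x}$. The function $x\mathrm e^{-2.1x}$ is unimodal and exceeds $0.122$ at both $0.18$ and $1$. So the result has value at most $0.02J+0.878J<0.908J$.

By induction on the level, every internal node sends the set of its first child. The root returns the solution of the first leaf, whose value is at most $J+2\kappa/m\le101\kappa b/m$. Since $\mathrm{OPT}\ge\kappa$, the theorem follows. ∎

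### 5.2 All approximately greedy rules

In a *$\beta$-greedy accumulation*, every node sends the result of some $\beta$-greedy run on its input. The choices may depend on the whole instance and on the placement. Under a cardinality constraint, we allow the runs to use a larger *budget* $k'\ge k$ in place of $k$. We will bound $\max_v\mathrm{opt}(I_v)$, which is the best value that any node could extract from its input.

**Overview.** The optimum is carried by rare *targets*. Each target has *shadows*, and copies of all shadows are present on every leaf. The number of *tags* tells a run whether it is at a leaf or at an internal node. *Fillers* use up the budget.

At a leaf, a shadow can be selected only after its target, and a selected target usually draws in all its shadows. At an internal node the order is reversed: the shadows come first and make the target worthless or infeasible. In effect, the leaves turn a random partition into an adversarial one.

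**Parameters.** Put $B=8\beta$, $\gamma=B^{-2}$, and $\sigma=8\lceil100\ln m\rceil$. We assume that $m/b$ exceeds a sufficiently large constant depending on $\beta$. The targets will be discarded at level $h$, which has $M=m/b^h$ nodes.

| Parameter | Cardinality, $k\ge9(m/b)\ln m$ | Matroid |
|---|---|---|
| Level $h$ | $1$ if $b\ge4$, otherwise $2$ | $1$ |
| Number of targets $\kappa$ | $k$ | $\sigma m/4$ |
| Shadows per target $t$ | $\lfloor\sqrt{M/(8B^7)}\rfloor$ | $1$ |
| Overlap $\mu$ | $1$ | $0$ |
| Group size $s$ | $\lceil B^9t^{3/2}\rceil$ | $M$ |
| Collision bound $d$ | $2$ | $\lceil\log_2m\rceil$ |
| Scales $C$ and $\Lambda$ | $B^6$ and $B^3\sqrt t$ | $1$ and $1$ |

In both cases, let
$$K=2\kappa/M,\qquad N=tK,\qquad\eta=\frac{C\gamma^d}{Bt},\qquad\Delta=B^7+C\Lambda.$$

**Elements.** The $\kappa$ targets are split into $g=\lceil\kappa/s\rceil$ groups $O_1,\dots,O_g$, each of size at most $s$. Each target has $t$ distinct shadows, and each shadow has many identical copies. There are $7\sigma m/8$ tags, and many fillers of each type $0,1,\dots,g$.

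**Objective.** For a set $S$, let $a_o\in\{0,1\}$ indicate whether the target $o$ is in $S$. Let $j_o$ count the distinct shadows of $o$ in $S$, and put $j=\sum_oj_o$. Let $z$ count the tags in $S$, and let $y_c$ count the fillers of type $c$. There are $g+3$ pools, whose uncovered weights are
$$
\begin{aligned}
U_{\rm tag}&=12\sigma B\Delta\,\Big(1-\frac1{6\sigma}\Big)^z,\\
U_{\rm sh}&=2BN\Big(1-\frac1{2N}\Big)^j\Big(1-\frac1{2BN}\Big)^{y_0},\\
U_0&=2B^3N\cdot B^{4(1-z/\sigma)}\Big(1-\frac1{2BN}\Big)^{y_0},\\
U_c&=C\Lambda^{1-z/\sigma}\Big(1-\frac1{Bt}\Big)^{y_c}\prod_{o\in O_c}\Big(1-(1-2\gamma)a_o-\frac{\gamma j_o}t\Big)\qquad(1\le c\le g).
\end{aligned}
$$
Let $\Gamma$ be the sum of these quantities at $S=\emptyset$, and define
$$f(S)=\sum_o\max\{a_o,\ \mu j_o/t\}+\eta\sum_{c=0}^gy_c+\Gamma-U_{\rm tag}-U_{\rm sh}-\sum_{c=0}^gU_c.$$

This is a weighted coverage function. Each target covers one unit of weight of its own, and its shadows cover disjoint parts of that unit, of weight $\mu/t$ each. Each filler covers a private item of weight $\eta$. In pool $c$, a target of $O_c$ and its shadows cover disjoint events of probabilities $1-2\gamma,\gamma/t,\dots,\gamma/t$, independently for different targets. All the remaining factors come from independent events. A second copy of a shadow has gain zero and is never selected.

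**The matroid.** In the matroid case, put $k'=k=\kappa+\lceil\Gamma/\eta\rceil$. Let $X_o$ consist of $o$ and the copies of its shadow. A set $S$ is independent if
$$|S|\le k\quad\text{and}\quad z+\sum_o\max\{0,\ |S\cap X_o|-1\}\le3\sigma/2.\tag{3}$$
This is a transversal matroid truncated to rank $k$. Each class $X_o$ has one slot, each filler has one slot, and $3\sigma/2$ further slots are open to all elements.

In both cases the set of all targets is feasible, so $\mathrm{OPT}\ge\kappa$.

**Typical placements.** Let $\mathcal E$ be the event that all of the following hold:

- every leaf receives between $3\sigma/4$ and $\sigma$ tags, a copy of every shadow, and at least $k'$ fillers of every type;
- at most $K$ targets lie below each level-$h$ node;
- in the matroid case, every leaf receives at most $\sigma/2$ targets.

Call a target *good* if its leaf receives at most $d$ targets from its group, counting itself. Otherwise call it *bad*. The next three lemmas are proved in Appendix A.

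**Lemma 8.** *With enough shadow copies and fillers, $\Pr[\mathcal E]\ge1-1/m$. The parameters satisfy*
$$B\mu/t\le\eta\le1,\qquad C\Lambda^{-1/2}\le1,\qquad K+\Gamma/\eta<k.\tag{4}$$
*The quantity $\Phi=K+\kappa(s/m)^d+k\eta+\Gamma$ is $O_\beta(\kappa\sqrt{b/m})$ in the cardinality case and $O_\beta(\kappa b/m)$ in the matroid case.*

**Lemma 9.** *On $\mathcal E$, a leaf selects all its tags, and it selects a shadow only after selecting the corresponding target. It selects each of its good targets together with all $t$ of that target's shadows.*

**Lemma 10.** *On $\mathcal E$, no node at level $h$ selects a good target.*

**Theorem 11.** *For every $\beta\ge1$ there is a constant $c_\beta$ such that the following hold for all $b\ge2$ and $L\ge1$.*

*(a) For all $k'\ge k\ge9(m/b)\ln m$, there is a weighted coverage function such that, under the cardinality constraint $k$, every $\beta$-greedy accumulation with budget $k'$ satisfies*
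$$\mathbb E\big[\max_v\mathrm{opt}(I_v)\big]\le c_\beta\sqrt{b/m}\cdot\mathrm{OPT}.$$

*(b) There are a weighted coverage function and a matroid such that every $\beta$-greedy accumulation satisfies*
$$\mathbb E\big[\max_v\mathrm{opt}(I_v)\big]\le c_\beta\,(b/m)\cdot\mathrm{OPT}.$$

**Proof.** If $m/b$ is at most a constant depending on $\beta$, both claims are trivial for large $c_\beta$. Otherwise use the construction above.

Since $\mu/t\le\eta$, a feasible set with $a$ targets has value at most $a+k\eta+\Gamma$. On $\mathcal E$, a node at level at most $h$ receives at most $K$ targets. By Lemma 10, the higher nodes receive only bad targets. A target is bad only if $d$ other members of its group share its leaf, which has probability at most $(s/m)^d$. Hence
$$\mathbb E\big[\max_v\mathrm{opt}(I_v)\big]\le\Phi+\mathrm{OPT}/m.$$
Lemma 8 and $\mathrm{OPT}\ge\kappa$ complete the proof. ∎

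Together with (1), Theorems 5, 7, and 11 give all the entries of the table in Section 1.

**Dependence on $k$.** Take $L\ge2$ and $k=\lceil9(m/b)\ln m\rceil$. Then $L$ and $\ln m$ are $O(\log k)$, and part (a) gives ratio $O(\sqrt{(\log k)/k})$. For these parameters, the second bound of Theorem 5 is tight up to a factor $O(\sqrt{\log k})$.

**Perturbed and unweighted instances.** Multiply each item weight by an arbitrary factor in $[1,2]$. A $\beta$-greedy run for the new function is a $2\beta$-greedy run for the old one, so Theorem 11 survives with a different constant. Rounding the weights up to powers of two and replicating items therefore gives unweighted coverage instances. For fixed $\beta$, the number of elements is polynomial in $m$ and $k'$. We have not tried to keep the number of items small.

## 6 Conclusion and Future Work

A random partition protects greedy merging for one accumulation step only. On complete trees, the guarantee of GreedyML is tight up to a constant factor. Forwarding the greedy solutions improves it to $\Theta(\sqrt{b/m})$ for cardinality constraints and gives no asymptotic improvement for matroids. No constant-factor greedy rule does asymptotically better in the worst case.

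Our constants are large, and the hard instances are highly redundant, so these results do not conflict with the experiments in [1]. It would be useful to identify properties of real data that exclude such instances, and to compare ForwardML and ScanML with GreedyML in practice. We also leave open whether the ratio $\Omega(1/L)$ is achievable for matroids when every message must be a single independent set.

## A Omitted Proofs

### A.1 Proof of Lemma 1

(a) Let $e\in I\setminus G$. If $|G|<k$, then $f(e\mid G)=0$. Otherwise each of the $k$ selected elements had gain at least $f(e\mid G)$. If $e\notin\mathrm{Greedy}(I\cup\{e\})$, then $\mathrm{Greedy}(I\cup\{e\})=G$, because ties are broken by a fixed order, and the same argument applies. Finally, a feasible $A\subseteq I$ has $f(A)\le f(G)+\sum_{e\in A}f(e\mid G)\le2f(G)$.

(b) Let $H$ be the prefix of $G$ selected with gains at least $\tau$. Then $|H|\le\lambda/\tau<k$. Greedy could have added any further element after $H$, so every gain with respect to $H$ is below $\tau$. ∎

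### A.2 Proof of Lemma 2

The set $O_{\le j}\setminus\{o\}$ is independent of the location of $o$, and $o$ is equally likely to lie in $O_j$ or in $O_{j+1}$. So for $j<M_\ell$,
$$\mathbb E[w_\ell(O_j)]=\mathbb E\Big[\sum_{o\in O_{j+1}}f(o\mid O_{\le j})\Big]\ge\mathbb E[f(O_{j+1}\mid O_{\le j})].$$
Summing over $j$ gives $\mathbb E[w_\ell(O)]\ge\mathrm{OPT}-\mathbb E[f(O_1)]\ge\mathrm{OPT}-\omega_\ell$. ∎

### A.3 Proof of Lemma 3

Take $\ell=0$, and let
$$R_j=\{o\in O:\ o\notin\mathrm{Greedy}(V_{v_j}\cup\{o\})\}.$$
Then $D_{v_j}=R_j\cap O_j$, and the event $o\in R_j$ does not depend on the location of $o$. Therefore
$$\mathbb E\Big[\sum_jw_0(D_{v_j})\Big]=\frac1m\sum_{o,j}\mathbb E\big[f(o\mid O_{\le j}\setminus\{o\})\,\mathbf 1[o\in R_j]\big].$$

Exchanging the contents of leaves $v_1$ and $v_j$ preserves both the distribution and the set $O_{\le j}$. So we may replace $R_j$ by $R_1$ in each term, and the right side becomes $\mathbb E[w_0(R_1)]$. By Lemma 1(a),
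$$w_0(R_1)\le f(R_1)\le2f(G_{v_1})\le2Z.$$
By Lemmas 2 and 1(a), replacing $w_0$ by $w$ on the left adds at most $\omega_0\le2W$. ∎

### A.4 Proof of Lemma 4

Define
$$\xi_j=\mathbf 1[v_j\text{ is light}]\,\big(w_\ell(D_{v_j})-\tau|D_{v_j}|\big).$$
By Lemma 2, it suffices to prove that $\mathbb E[\sum_j\xi_j]\le(1+M_\ell\lambda/(k\tau))\,\omega_\ell$.

Let $Y_j$ record which elements of $V\setminus O$ lie on each leaf below $v_j$. The variable $\xi_j$ is determined by $Y_j$ and the placement of $O$. Each $Y_j$ is independent of that placement and has the same distribution as $Y_1$. By linearity, $\mathbb E[\sum_j\xi_j]$ is unchanged if every subtree uses $Y_1$ in place of $Y_j$. We work in this modified experiment.

For each light $v_j$, let $H_j$ be the set given by Lemma 1(b). Put $X=\bigcup_j(H_j\setminus O)$. Then $X\subseteq V_{v_1}$ and $|X|\le M_\ell\lambda/\tau$. Splitting $X$ into sets of size at most $k$ gives
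$$f(X)\le\Big(1+\frac{M_\ell\lambda}{k\tau}\Big)\mathrm{opt}(V_{v_1}).\tag{5}$$

Fix a light $v_j$, and write $D=D_{v_j}$ and $A=O_{\le j}\setminus D$. Submodularity gives $w_\ell(D)\le f(D\mid A)$. Since $H_j\subseteq A\cup X$, we also have $f(D\mid A\cup X)\le\tau|D|$. Hence
$$
\begin{aligned}
\xi_j&\le f(D\mid A)-f(D\mid A\cup X)\\
&=f(X\mid A)-f(X\mid O_{\le j})\\
&\le f(X\mid O_{\le j-1})-f(X\mid O_{\le j}),
\end{aligned}
$$
where the last step uses $A\supseteq O_{\le j-1}$. The final expression is nonnegative, so it also bounds $\xi_j=0$ for a heavy node. Summing over $j$ gives $\sum_j\xi_j\le f(X)$. Taking expectations in (5) finishes the proof. ∎

### A.5 Proof of Lemma 8

By Chernoff bounds, a given leaf has a tag count outside $[3\sigma/4,\sigma]$ with probability at most $2\mathrm e^{-\sigma/168}\le2m^{-4}$. Each bound on a number of targets is twice the corresponding mean, and that mean is at least $9\ln m$. So each such bound fails with probability at most $m^{-3}$. Polynomially many shadow copies and fillers make the total failure probability of the remaining requirements at most $m^{-2}$. A union bound gives $\Pr[\mathcal E]\ge1-1/m$.

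In both cases,
$$\Gamma\le12\sigma B\Delta+4B^7N+gC\Lambda.$$

*Cardinality.* Here $\eta=B/t$, and $t=\Theta_\beta(\sqrt{m/b})$ because $m/(3b)\le M\le m/b$. For large $t$ we have $\eta\le1$ and $C\Lambda^{-1/2}=B^{9/2}t^{-1/4}\le1$. The three terms bounding $\Gamma$ satisfy:

- $12\sigma B\Delta=O_\beta(\sqrt t\ln m)\le k/t$, since $k\ge t^2\ln m$ and $t$ is large;
- $4B^7N=8B^7tk/M\le k/t$, by the choice of $t$;
- $gC\Lambda\le(2k/s)B^9\sqrt t\le2k/t$, since $s\le k$.

Thus $\Gamma\le4k/t$ and $\Gamma/\eta\le k/2$. As $K=2k/M<k/2$, this proves (4). Finally, $K\le k/t$ and $(s/m)^2=O_\beta(t^3/t^4)$, so $\Phi=O_\beta(k/t)$.

*Matroid.* Here $\mu=0$, $C=\Lambda=1$, and $\eta=B^{-2d-1}\le1/m$. Since $K<\kappa$, the definition of $k$ gives (4). We have $N=K=b\sigma/2$ and $g=K/2$, so $\Gamma=O_\beta(K)$. Also $(s/m)^d=b^{-d}\le1/m$ and $k\eta\le\kappa/m+\Gamma+1$. Hence $\Phi=O_\beta(K)=O_\beta(\kappa b/m)$. ∎

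### A.6 Proof of Lemma 9

We begin with two facts that hold on $\mathcal E$ at every node of level at most $h$.

**(F1)** *Fewer than $k$ steps have gain at least $2\eta$.* At most $K$ of these steps add a target. Every other element gains at most $\eta$ outside the pools, so each remaining such step removes weight at least $\eta$ from the pools. The claim follows from (4). In particular, steps of gain at least $2\eta$ cannot exhaust the budget by themselves.

**(F2)** *The run begins by selecting tags, until it has $3\sigma$ of them or no feasible tag remains.* The singleton value of a target is at most $1+C\Lambda$, and that of a shadow is at most $1+B+C\Lambda$. For a filler it is at most $\max\{2+B^6,\ 1+C\Lambda\}$. All of these are at most $\Delta$. While $z<3\sigma$, a tag has gain at least $U_{\rm tag}/(6\sigma)\ge B\Delta>\beta\Delta$. By (F1), the budget does not interrupt this phase.

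Now consider a leaf. By (F2) it selects all its tags, and $z\le\sigma$ throughout. A filler of every type is available at every step, since the run has at most $k'$ steps.

*No shadow precedes its target.* Consider the first step that selects a shadow of an unselected target $o\in O_c$. Before this step $a_o=j_o=0$, so the shadow's gain is
$$\Big(\frac\mu t+\frac{\gamma U_c}t\Big)+\frac{U_{\rm sh}}{2N}.$$
A filler of type $c$ has gain $\eta+U_c/(Bt)$, which is at least $B$ times the bracketed term. Since $z\le\sigma$, we have $U_0\ge B^2U_{\rm sh}$. So a filler of type $0$ has gain at least $U_0/(2BN)\ge B\,U_{\rm sh}/(2N)$.

One of these two fillers therefore has at least $B/2>\beta$ times the shadow's gain. This contradicts the $\beta$-greedy rule.

In the matroid case, the leaf has at most $\sigma$ tags and at most $\sigma/2$ targets. So the second condition in (3) never blocks a target, or the first copy of a shadow of a selected target.

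*Good targets bring all their shadows.* Let $o\in O_c$ be a good target of the leaf, and consider any step at which $o$ or one of its shadows is still missing.

If $o$ is missing, its gain is at least $(1-2\gamma)U_c$. If $o$ has been selected, its factor in $U_c$ is at most $2\gamma$, and a missing shadow lowers that factor by $\gamma/t$. In either case, some available element has gain at least $U_c/(2t)$.

At most $d$ factors of the product in $U_c$ differ from $1$, and each is at least $\gamma$. So while $y_c=0$,
$$U_c\ge C\gamma^d=Bt\eta.$$
A filler of type $c$ then has gain at most $2U_c/(Bt)<U_c/(2\beta t)$, and it cannot be selected.

Thus $y_c$ stays zero, and every step has gain at least $B\eta/(2\beta)=4\eta$, until $o$ and all its shadows have been selected. By (F1), the run cannot stop earlier. ∎

### A.7 Proof of Lemma 10

We first prove, by induction on the level, that a node $v$ at level $1\le\ell\le h$ has the following two properties.

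1. Its input contains all tags below $v$ and all shadows of the good targets below $v$. It contains only shadows of targets below $v$, with one copy of each, and hence at most $N$ shadows.
2. It selects every shadow in its input before it selects any target.

At level $1$, the first property follows from Lemma 9.

Assume the first property at $v$. The input has at least $3\sigma/2$ tags, so by (F2) the run starts with at least that many. From then on, $U_0\le2BN$, and $U_c\le C\Lambda^{-1/2}\le1$ for $c\ge1$. Hence a target has gain at most $2$, and a filler has gain at most $3$.

While $y_0=0$, an unselected shadow has gain at least
$$\frac{U_{\rm sh}}{2N}=B\Big(1-\frac1{2N}\Big)^j\ge\frac B2=4\beta,$$
because $j\le N$. In the matroid case it is also feasible as long as no target has been selected. So the run selects only tags and shadows, each with gain at least $4$, until no shadow remains. By (F1) the budget suffices. This proves the second property.

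If $\ell<h$, then $\ell=1$ and $b\le3$. The node has at most $3\sigma$ tags and selects them all. This gives the first property at level $2$ and completes the induction.

Now let $v$ be at level $h$, and let $o$ be a good target below $v$.

*Matroid.* Before any target, the run selects $3\sigma/2$ tags and the shadow of $o$. Adding $o$ would then violate (3).

*Cardinality.* Since $b^h\ge4$, the run starts with $3\sigma$ tags. After that, $U_c\le C\Lambda^{-2}=1/t$ for $c\ge1$. Before any target is selected, the shadows of $o$ cover all of its own unit of weight. From then on, $o$ has gain at most $1/t=\eta/B$. Every filler has gain at least $\eta$, so $o$ cannot be selected while a filler is available.

It remains to check that every node of level at most $h$ receives at least $k'$ fillers. The leaves do so on $\mathcal E$. A node below level $h$ that receives at least $k'$ fillers selects exactly $k'$ elements. At most $3\sigma+K+N$ of these are not fillers, and this number is at most $k/2$ when $m/b$ is large. So the node sends at least $k'/2$ fillers, and its parent receives at least $k'$.

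A filler is therefore available at every step of the run at $v$, and $o$ is never selected. ∎
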